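\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Mex}{\mathcal{M}_{\mathrm{ex}}}
\newcommand{\rex}{\rho_{\mathrm{ex}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\spn}{\operatorname{span}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp Rates of Proximal DCA for Fr\'echet Regression at Every Query}
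\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Global Fr\'echet regression obtains each fitted value by minimizing a signed sum of squared distances. On real-analytic manifolds, the proximal DC algorithm FRIDA of Zhou and Uribe converges at a rate set by a Kurdyka--\L ojasiewicz (KL) exponent whose value was left undetermined. Because one data set serves all queries, degenerate stationary points cannot be removed by perturbing the data. We ask how slow the worst query is, and show that the exponent is governed by the number $q$ of predictors. On an $n$-dimensional locally symmetric space, for almost every sample of size at least $(n+1)(q+2)$ and for every query, all stationary points inside the safe ball are isolated and satisfy the KL inequality with exponent $(q+1)/(q+2)$. The iterates therefore converge at rate $O(k^{-1/q})$. At local minimizers, $q$ may be replaced by $2\lfloor q/2\rfloor$, which gives linear convergence for a scalar predictor. We also bound the dimension of the set of queries at which each intermediate rate occurs. All these bounds are attained on open sets of data, on every non-flat locally symmetric space. For a scalar predictor, the upper bounds hold on all analytic manifolds.
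\end{abstract}

\section{Introduction}

The global Fr\'echet regression model of Petersen and M\"uller \cite{PM} predicts a response in a metric space $(\Omega,d)$ from a predictor in $\R^q$. For observations $\{(x_i,z_i)\}_{i=1}^m$ and a query $x\in\R^q$, the fit solves
\begin{equation}\label{eq:main}
\min_{y\in\Mex} f(y,x)\triangleq\sum_{i=1}^m w_i(x)\,d^2(y,z_i),\qquad \sum_{i=1}^m w_i(x)=1 .
\end{equation}
The weights are affine in $x$ and can be negative. Following Zhou and Uribe \cite{ZU}, we take $\Omega$ to be a Riemannian manifold and $\Mex$ to be a \emph{safe ball}, on which all the squared distances are smooth. Their algorithm FRIDA is a proximal difference-of-convex (DC) method for \eqref{eq:main}. When $\Omega$ is analytic, they prove that the iterates converge to a stationary point $y_\star$. If the KL exponent $\vartheta$ at $y_\star$ exceeds $1/2$, the rate is
\begin{equation}\label{eq:klrate}
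d(y_k,y_\star)=O\big(k^{-(1-\vartheta)/(2\vartheta-1)}\big).
\end{equation}
Analyticity gives only $\vartheta<1$, so \eqref{eq:klrate} is compatible with arbitrarily slow power laws.

For a single optimization problem, one can often dismiss degenerate stationary points as non-generic. A regression, however, is a $q$-parameter family of problems built from one sample. Perturbing the sample may just move a degeneracy to a nearby query. This leads to the question of this paper: \emph{for a typical data set, how slow is the worst query?}

Earlier work does not answer it. Signed centers of mass are well posed when the data are concentrated enough relative to the negative weight \cite{Sander,DVW}; see \cite{NU} for the Bures--Wasserstein case. The conditions of \cite{DVW} make the Hessian positive definite, so that $\vartheta=1/2$, but they restrict the query. Pennec \cite{Pennec} showed that the Hessian can degenerate for signed weights on spheres and hyperbolic spaces. Degenerate minima of population Fr\'echet functions are studied under the name of smeariness \cite{EH,Pal}. Genericity theorems for means \cite{AM} and for semialgebraic programs \cite{DIL} concern almost every instance, so arguments of that kind reach only almost every query. For general polynomials, the known bounds on $1/(1-\vartheta)$ grow exponentially with the dimension \cite{DK}, and such growth is unavoidable \cite{Kollar}. Exact exponents have recently been found for matrix factorization models \cite{JO,ERA}. We know of no earlier explicit exponent for \eqref{eq:main} that holds at all queries.

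We make three contributions. First, we prove that for almost every data set with $m\ge(n+1)(q+2)$, where $n=\dim\Omega$, one can take $\vartheta=(q+1)/(q+2)$ at every query. The resulting rate $O(k^{-1/q})$ has an exponent that is independent of the dimension, the curvature, the sample size and the amount of negative weight. We obtain a better exponent at local minimizers when $q$ is odd, and we bound the dimension of each set of slow queries.

Second, we verify the one geometric hypothesis that this requires. It is automatic when $q=1$. For all $q$, it holds on every locally symmetric space. This class includes spheres, $S^2\times S^1$, rotation groups, Grassmannians, hyperbolic spaces and positive definite matrices with the affine-invariant metric. It also holds on the embedded torus away from its inner equator.

Third, we prove matching lower bounds for the iterates of FRIDA on open sets of data. On even-dimensional spheres and on non-flat symmetric spaces of nonpositive curvature, the slow queries can be placed inside the safe ellipsoid of \cite{ZU}.

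The exponent is the one suggested by catastrophe theory, where the singularity $t^{q+2}$ occurs stably in $q$-parameter families \cite{AGV}. That theory does not apply directly. Its genericity is with respect to arbitrary smooth perturbations, whereas we can move only finitely many data points, and its lists of singularities cover only small $q$. Our proof uses no classification. It differentiates the objective along an arc on which the gradient is smallest. Reading \L ojasiewicz exponents on such arcs is a classical idea \cite{Teissier,KMP}.

Section~\ref{sec:background} collects the tools, and Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:main} states the results. The upper bounds are proved in Section~\ref{sec:analysis}, the geometric hypothesis is verified in Section~\ref{sec:geometry}, and the lower bounds are proved in Section~\ref{sec:lower}.

\section{Background and notation}\label{sec:background}

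We write $\|\cdot\|$, $\langle\cdot,\cdot\rangle$, $\grad$ and $\Hess$ for Riemannian quantities, and $|\cdot|$, $\nabla$ and $\partial$ for Euclidean ones in a chart. The letter $C$ denotes a positive constant.

\emph{Definable} means definable in the o-minimal structure $\R_{\rm an}$, that is, globally subanalytic. We use the following standard facts \cite{vdDM}: definable choice, analytic cell decomposition, the fiber dimension formula, and invariance of dimension under closure. A definable function of one variable has a convergent Puiseux expansion at $0^+$. A set of negative dimension is empty. Analytic cell decomposition and Paw\l ucki's theorem give the following statement.

\begin{proposition}[Puiseux theorem with parameters \cite{Pawlucki}]\label{prop:puiseux}
Let $S\neq\emptyset$ be definable, and let $u(w,t)$ be a bounded definable map on $\{w\in S,\ 0<t<t_0(w)\}$, where $t_0>0$ is definable. Then there are an analytic manifold $S'\subset S$ with $\dim S'=\dim S$ and an integer $p\geq1$ such that $(w,s)\mapsto u(w,s^p)$ extends analytically across $S'\times\{0\}$.
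\end{proposition}

\begin{definition}
Let $y$ be a stationary point of an analytic function $f$. Its \emph{order} is the rational number $\ell\ge1$ such that
\[
\min_{|u|=t}|\nabla f(y+u)|\sim Ct^{\ell}\qquad(t\downarrow0).
\]
We set $\ell=\infty$ if this minimum vanishes for all small $t$.
\end{definition}

The order does not depend on the chart. It equals $1$ exactly when the Hessian is nonsingular, and it is finite exactly when the stationary point is isolated. The next lemma is standard.

\begin{lemma}\label{lem:order}
If $y$ has order $\ell<\infty$, then the KL inequality $|f-f(y)|^{\vartheta}\le C|\nabla f|$ holds near $y$ with $\vartheta=\ell/(\ell+1)$. If $y$ is also a local minimizer, then $f(y+u)-f(y)\ge|u|^{\ell+1}/C$ for small $u$.
\end{lemma}

\begin{proof}
The Bochnak--\L ojasiewicz inequality \cite[Section~4]{KMP} states that $|f(y+u)-f(y)|\le C|u|\,|\nabla f(y+u)|$. Together with $|u|\le C|\nabla f(y+u)|^{1/\ell}$, it gives the first claim.

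For the second, put $p=y+u$ and $t=|u|$, and take any $\kappa>2(f(p)-f(y))/t$. The function $f+\kappa|\cdot-p|$ exceeds $f(p)$ on the sphere of radius $t/2$ about $p$. Hence it has a minimizer $p'$ inside that sphere. There $\kappa\ge|\nabla f(p')|\ge(t/2)^\ell/C$.
\end{proof}

We also recall some facts about a non-flat irreducible symmetric space \cite[Chapters~V and~VII]{Helgason}. Its tangent space splits into a maximal flat and restricted root spaces $\mathfrak p_\beta$. For $v$ in the flat, the Jacobi operator $R_v\triangleq R(\cdot,v)v$ vanishes on the flat and acts on $\mathfrak p_\beta$ as $\pm\beta(v)^2$. Let $\alpha$ be a longest root, with dual vector $H_\alpha$. Then
\begin{equation}\label{eq:s}
\mathfrak s\triangleq\R H_\alpha\oplus\mathfrak p_\alpha
\end{equation}
has dimension at least two and is tangent to a totally geodesic submanifold of constant nonzero curvature. Every rotation of $\mathfrak s$ is induced by an ambient isometry fixing the base point.

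\section{Problem Formulation}\label{sec:problem}

Fix a center $c\in\Omega$ and radii $r<\rex$. The responses $z_i$ lie in the open ball $B\triangleq B_r(c)$. Put $U\triangleq B_{\rex}(c)$, $\Mex\triangleq\overline U$ and $\sigma(y,z)\triangleq d^2(y,z)$. For $w\in\R^m$, let
\[
f_w\triangleq\sum_{i=1}^m w_i\,\sigma(\cdot,z_i),\qquad
\W\triangleq\Big\{w:\sum_i w_i=1\Big\},\qquad
\W_0\triangleq\Big\{w:\sum_i w_i=0\Big\}.
\]
Let $\hat\mu$ be the mean of the predictors, and let $X\in\W_0^q$ be the $m\times q$ matrix with rows $(x_i-\hat\mu)^\top$. We assume that $\hat\Sigma\triangleq X^\top X/m$ is invertible, which is true for almost all predictors when $m>q$. With $\bar w\triangleq(1/m,\dots,1/m)$, the global regression weights are
\begin{equation}\label{eq:weights}
w(x)=\bar w+Xb,\qquad b=(X^\top X)^{-1}(x-\hat\mu),
\end{equation}
and $f(\cdot,x)=f_{w(x)}$. Thus the queries parametrize a $q$-dimensional plane in $\W$ through $\bar w$.

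For an integer $j\ge1$, define
\begin{align*}
S_j&\triangleq\{w\in\W: f_w\text{ has a stationary point in $U$ of order greater than }j\},\\
Q_j&\triangleq\{x\in\R^q: w(x)\in S_j\}.
\end{align*}
Define $S_j^{\min}$ and $Q_j^{\min}$ in the same way, with local minimizers in place of stationary points. Our task is to find the size of these sets. ``Almost every data set'' refers to the product of Lebesgue measure and Riemannian volume on $(\R^q\times B)^m$. Such statements hold almost surely for samples from any distribution with a density.

\section{Assumptions, FRIDA and Main Results}\label{sec:main}

\subsection{The Safe Ball and an Independence Condition}

The first two assumptions describe the analytic setting of \cite{ZU}. Let $\iota_{s,c}$ be the smallest injectivity radius on $\overline{B_s(c)}$.

\begin{assumption}\label{as:manifold}
$\Omega$ is a complete connected $n$-dimensional manifold with a real-analytic Riemannian metric, and $-\Lambda_-\le\sec_\Omega\le\Lambda_+$ for some $\Lambda_\pm\ge0$.
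\end{assumption}

\begin{assumption}\label{as:radii}
The radii satisfy $r<\rex<\min\{\iota_{r,c},\pi/\sqrt{\Lambda_+}\}-r$. The step radius $\rho$ of the algorithm satisfies $r<\rho<\frac12\min\{\iota_{\rex,c},\pi/\sqrt{\Lambda_+}\}$.
\end{assumption}

Normal coordinates at $c$ identify $U$ and $B$ with Euclidean balls. The function $\sigma$ is analytic near $\overline U\times\overline B$, so the sets of Section~\ref{sec:problem} are definable.

For $y\in U$, consider the following finite-dimensional spaces of functions on $B$:
\[
\F_j(y)\triangleq\spn\big(\{1\}\cup\{\partial^\alpha\sigma(y,\cdot):1\le|\alpha|\le j\}\big).
\]
Unless stated otherwise, derivatives of $\sigma$ act on its first argument. Since $\partial_e\sigma(y,z)=-2\langle e,\log_yz\rangle$, the space $\F_1(y)$ consists of the affine functions of $\log_yz$. In particular, $e\mapsto\partial_e\sigma(y,\cdot)$ is injective modulo constants.

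Call $e\in T_y\Omega$ \emph{flat} if $\Hess_y\sigma(\cdot,z)(e,e)=2\|e\|^2$ for all $z\in B$. For $w\in\W$, the weights sum to one, so a nonzero vector in the kernel of $\Hess_yf_w$ is never flat.

\begin{assumption}\label{as:indep}
For every $y\in U$, every $e\in T_y\Omega$ that is not flat, and $2\le j\le q+1$,
\[
\partial_e^{\,j}\sigma(y,\cdot)\notin\F_{j-1}(y).
\]
\end{assumption}

This condition is independent of the chart and does not involve the data. To state when it holds, recall that $v_0$ is a \emph{fold} of $\exp_y$ if $\ker(d\exp_y)_{v_0}$ is a line along which $\det d\exp_y$ has nonzero derivative at $v_0$.

\begin{proposition}\label{prop:geometry}
Under Assumptions~\ref{as:manifold} and~\ref{as:radii}, Assumption~\ref{as:indep} holds in each of the following cases:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $q=1$;
\item $\Omega$ is locally symmetric;
\item for every $y\in U$, the kernels of $d\exp_y$ at its folds span $T_y\Omega$.
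\end{enumerate}
\end{proposition}

\subsection{FRIDA and Main Results}

Fix a query and write $f=g-h$, where $g$ collects the terms of \eqref{eq:main} with positive weight. At $y_k\in U$, FRIDA \cite[Algorithm~1]{ZU} forms the model
\[
\Phi_k(y)=g(y)-\langle\grad h(y_k),\log_{y_k}y\rangle+\tfrac12\tau(y_k)\,d^2(y_k,y)
\]
on the closed ball about $y_k$ of radius $r_k=\min\{\theta\operatorname{dist}(y_k,\partial\Mex),\rho\}$, where $\theta\in(0,1)$. Put $d_k\triangleq d(y_k,y_{k+1})$. The exact method takes $y_{k+1}$ to be the minimizer of $\Phi_k$. The inexact method takes a point of the ball that satisfies, in particular, $\Phi_k(y_{k+1})\le\Phi_k(y_k)$ and $\|\grad\Phi_k(y_{k+1})\|\le d_k/4$.

We need only two properties of the explicit function $\tau$. They follow from its definition and \cite[Lemma~5.2 and Proposition~5.4]{ZU}.
\begin{enumerate}[label=(F\arabic*),itemsep=1pt]
\item $\tau$ is continuous on $U$, and $\Hess_{y'}h+\tau(y)I\succeq I$ for all $y,y'\in U$.
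\item Each $\Phi_k$ is strongly geodesically convex on its ball, with a modulus bounded below independently of $y_k$.
\end{enumerate}

A run is \emph{confined} if it stays in a compact subset of $U$. The method decreases $f$, so this is guaranteed by the initialization condition of \cite{ZU},
\begin{equation}\label{eq:init}
f(y_0,x)<\min_{\partial\Mex}f(\cdot,x).
\end{equation}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:manifold}--\ref{as:indep} hold, let $m\ge(n+1)(q+2)$, and put $q_*\triangleq2\lfloor q/2\rfloor$. Almost every data set has the following properties.
\begin{enumerate}[itemsep=2pt]
\item $\dim Q_j\le q-j$ for $1\le j\le q+1$, and $\dim Q_j^{\min}\le q-j-1$ for odd $j\le q$.
\item For every $x\in\R^q$, every stationary point of $f(\cdot,x)$ in $U$ is isolated, has order at most $q+1$, and satisfies the KL inequality with exponent $(q+1)/(q+2)$. At local minimizers, $q$ can be replaced by $q_*$.
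\item For every $x\in\R^q$, every confined run of exact or inexact FRIDA converges to a stationary point $y_\star$, and
\[
d(y_k,y_\star)=O(k^{-1/q}).
\]
If $y_\star$ is a local minimizer, the convergence is linear for $q=1$, and the rate is $O(k^{-1/q_*})$ for $q\ge2$. If $x\notin Q_1$, the convergence is linear.
\end{enumerate}
\end{theorem}

The implied constants may depend on the data, the query and the run. The next theorem shows that neither the exponents nor the dimension bounds can be improved.

\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{as:manifold} and~\ref{as:radii} hold, with $\Omega$ locally symmetric and not flat. Let $1\le j\le q$. For every sufficiently large $m$ there is a nonempty open set of data sets, each of which has a $(q-j)$-dimensional manifold of queries $x$ with the following properties.
\begin{enumerate}[itemsep=2pt]
\item $f(\cdot,x)$ has a stationary point $y_\star\in U$ of order $j+1$. It is a strict local minimizer if $j$ is even.
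\item For $y_0$ in a nonempty open set, exact FRIDA is confined and $d(y_k,y_\star)=\Theta(k^{-1/j})$.
\end{enumerate}
Suppose in addition that $\Omega$ is simply connected with nonpositive curvature, or is an even-dimensional round sphere. Then the radii can be chosen, depending on $m$, so that \eqref{eq:init} holds for these runs and
\begin{equation}\label{eq:ellipsoid}
(x-\hat\mu)^\top\hat\Sigma^{-1}(x-\hat\mu)<(\rex/r)^2-1 .
\end{equation}
\end{theorem}

Condition \eqref{eq:ellipsoid} defines the safe ellipsoid of \cite[Corollary~4.3]{ZU}. Its left side equals $m|w(x)|^2-1$. By Cauchy--Schwarz, it implies that the total negative weight is less than $(\rex-r)/(2r)$. The last examples therefore satisfy all the hypotheses of the convergence theorems of \cite{ZU}.

\section{Convergence Analysis}\label{sec:analysis}

The proof of Theorem~\ref{thm:upper} has three parts. We show that a generic sample detects the leading coefficients of $\sigma$ along every arc. We then use these coefficients as linear constraints on the tangent spaces of $S_j$. Finally, we intersect $S_j$ with the plane \eqref{eq:weights}. Throughout this section, the hypotheses of Theorem~\ref{thm:upper} are in force and $K\triangleq q+1$.

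\subsection{Squared Distances along Arcs}

For $y\in U$ and $u\in\R^n$, let
\[
\mathcal T_y(u)\triangleq\sum_{1\le|\alpha|\le K}\frac{u^\alpha}{\alpha!}\,\partial^\alpha\sigma(y,\cdot)\in\F_K(y).
\]
Let $\mathcal C(y)$ be the closure in $\F_K(y)$ of the set of functions $\beta_0+\sum_{i=1}^K\beta_i\mathcal T_y(u_i)$, with $\beta_i\in\R$ and $u_i\in\R^n$. The first lemma adapts the usual dimension count for secant varieties.

\begin{lemma}\label{lem:sample}
For almost every $(z_1,\dots,z_m)\in B^m$, there is no $y\in U$ for which a nonzero element of $\mathcal C(y)$ vanishes at all the $z_i$.
\end{lemma}

\begin{proof}
Represent each element of $\F_K(y)$ by its coefficient vector of least norm with respect to the spanning family that defines $\F_K(y)$. The linear relations within that family depend definably on $y$. Hence the sets $\mathcal C(y)$ form a definable family of cones, each of dimension at most $1+K(n+1)$. The pairs $(y,\lambda)$, where $\lambda\in\mathcal C(y)$ has a unit coefficient vector, form a set of dimension at most $n+K(n+1)$.

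Each such $\lambda$ is a nonzero analytic function on the connected set $B$. Its zero set therefore has dimension at most $n-1$. The exceptional samples thus form a definable set of dimension at most $n+K(n+1)+m(n-1)$. This is less than $mn$, because $m\ge(n+1)(K+1)$.
\end{proof}

An \emph{arc} is a convergent Puiseux series $u(t)=\sum_{a\ge1}u_at^a$ in $\R^n$ with $|u(t)|=t$. Its direction is $e\triangleq u_1$. Given $y\in U$ and an arc, write
\[
\mathcal T_y(u(t))=\sum_at^a\lambda_a,\qquad L_j\triangleq\spn\big(\{1\}\cup\{\lambda_a:a\le j\}\big).
\]
For $a\le K$, the number $\lambda_a(z)$ is the coefficient of $t^a$ in $\sigma(y+u(t),z)-\sigma(y,z)$.

\begin{lemma}\label{lem:rank}
Let the sample be as in Lemma~\ref{lem:sample}, let $1\le j\le K$, and suppose that the direction $e$ is not flat at $y$. Then the evaluation map
\[
L_j\to\R^m,\qquad\lambda\mapsto(\lambda(z_1),\dots,\lambda(z_m)),
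\]
has rank at least $j+1$. If $j<K$ and $u_a\ne0$ for some non-integer $a<j$, its rank is at least $j+2$.
\end{lemma}

\begin{proof}
We first bound $\dim L_j$. For an integer $i\le j$,
\[
\lambda_i\in\frac1{i!}\,\partial_e^{\,i}\sigma(y,\cdot)+\F_{i-1}(y).
\]
By Assumption~\ref{as:indep}, $\lambda_i\in\F_i(y)\setminus\F_{i-1}(y)$. Hence $1,\lambda_1,\dots,\lambda_j$ are independent.

Suppose that $a<j$ is the smallest non-integer exponent with $u_a\ne0$. A sum of two or more exponents of $u$ cannot equal $a$, since all the summands would be integers. Therefore $\lambda_a=\partial_{u_a}\sigma(y,\cdot)$. For the same reason, the coefficient of $t^{1+a}$ in $|u(t)|^2=t^2$ is $2e\cdot u_a$, so $u_a\perp e$. Thus $1,\lambda_1,\lambda_a$ are independent elements of $\F_1(y)$, and $\dim L_j\ge j+2$.

It remains to prove that the rank is at least $\min\{\dim L_j,K+1\}$. Let $a_1<\dots<a_N$ be the exponents $a$ for which $\lambda_a$ is not in the span of $1$ and the preceding coefficients. Modulo constant functions,
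\[
\mathcal T_y(u(t))=\sum_{l=1}^N b_l(t)\lambda_{a_l},\qquad b_l(t)=t^{a_l}(1+o(1)).
\]
Put $s=\min\{N,K\}$. As $\varepsilon\downarrow0$, the matrix $(\varepsilon^{-a_l}b_l(i\varepsilon))_{l,i\le s}$ tends to the generalized Vandermonde matrix $(i^{a_l})_{l,i\le s}$, which is invertible. For any $\xi\in\R^s$, we can therefore solve
\[
\sum_{i=1}^s\beta_i(\varepsilon)\,b_l(i\varepsilon)=\xi_l\quad(l\le s),\qquad\text{with }\beta_i(\varepsilon)=O(\varepsilon^{-a_s}).
\]
For $l>s$, the same sum is $O(\varepsilon^{a_l-a_s})$ and tends to zero. Hence $\sum_i\beta_i(\varepsilon)\mathcal T_y(u(i\varepsilon))$ tends to $\sum_{l\le s}\xi_l\lambda_{a_l}$ modulo constants.

It follows that $\spn\{1,\lambda_{a_1},\dots,\lambda_{a_s}\}\subset\mathcal C(y)$. By Lemma~\ref{lem:sample}, evaluation is injective on this space. Since $L_j$ is spanned by $1$ and an initial segment of the $\lambda_{a_l}$, the rank bound follows.
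\end{proof}

\subsection{Codimension of the Degenerate Weights}

The next proposition is the main step. It places no restriction on the corank of the Hessian and covers non-isolated stationary points.

\begin{proposition}\label{prop:codim}
Let the sample be as in Lemma~\ref{lem:sample}. For $1\le j\le K$, the set $S_j$ has codimension at least $j$ in $\W$. For odd $j<K$, the set $S_j^{\min}$ has codimension at least $j+1$.
\end{proposition}

\begin{proof}
Let $S$ be a nonempty definable subset of $S_j$. For $w\in S$, choose definably a stationary point $y(w)\in U$ of order greater than $j$. For small $t>0$, choose definably a minimizer $u(w,t)$ of $|\nabla f_w(y(w)+u)|$ on $|u|=t$. Apply Proposition~\ref{prop:puiseux} to the pair $(y,u)$. We obtain a manifold $S'\subset S$ of the same dimension as $S$, on which $y$ is analytic and $u$ is analytic in $(w,t^{1/p})$ up to $t=0$.

For each $w\in S'$, the series $u(w,\cdot)$ is an arc, and
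\begin{equation}\label{eq:small}
\nabla f_w\big(y(w)+u(w,t)\big)=o(t^j).
\end{equation}
Since $j\ge1$, its direction lies in the kernel of the Hessian of $f_w$, and so it is not flat. Define
\[
G(w,t)\triangleq f_w\big(y(w)+u(w,t)\big)-f_w\big(y(w)\big).
\]
As $\partial_tu$ is bounded, \eqref{eq:small} gives $G(w,t)=o(t^{j+1})$. The coefficients of $t^a$ in $G$ with $a\le j+1$ therefore vanish identically on $S'$, and so do their derivatives in $w$.

Fix $w\in S'$ and $\dot w\in T_wS'\subset\W_0$. Differentiating $G$ in this direction and using $\nabla f_w(y)=0$, we obtain
\[
f_{\dot w}(y+u)-f_{\dot w}(y)+\nabla f_w(y+u)\cdot(\dot y+\dot u)=o(t^{j+1}).
\]
The derivatives $\dot y$ and $\dot u$ are bounded as $t\downarrow0$. By \eqref{eq:small}, $f_{\dot w}(y+u)-f_{\dot w}(y)=o(t^j)$, which means that
\[
\sum_{i=1}^m\dot w_i\,\lambda_a(z_i)=0\qquad\text{for all }a\le j .
\]
Also $\sum_i\dot w_i=0$. Thus $T_wS'$ is orthogonal to the image of $L_j$ under evaluation, and
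\begin{equation}\label{eq:dim}
\dim S\le m-\operatorname{rank}(L_j\to\R^m).
\end{equation}
Take $S=S_j$. Since $\dim\W=m-1$, Lemma~\ref{lem:rank} gives the first claim.

Now let $j<K$ be odd. The set $S_{j+1}$ has codimension at least $j+1$, so it suffices to treat $S=S_j^{\min}\setminus S_{j+1}$. In the construction above, choose $y(w)$ to be a local minimizer. Its order then lies in $(j,j+1]$. We claim that the arc has a non-integer exponent less than $j$.

If it does not, then $\bar u(t)\triangleq\sum_{a\le j}u_at^a$ is a polynomial and $u-\bar u=o(t^j)$. By \eqref{eq:small}, the analytic function $\nabla f_w(y+\bar u(t))$ is $o(t^j)$, hence $O(t^{j+1})$. Therefore
\[
f_w(y+\bar u(t))-f_w(y)=O(t^{j+2}).
\]
The left side is analytic and is nonnegative for small $t$ of either sign. Since $j+2$ is odd, it is $O(t^{j+3})$. But Lemma~\ref{lem:order} bounds it below by $|t|^{j+2}/C$. This contradiction proves the claim. The second part of Lemma~\ref{lem:rank} and \eqref{eq:dim} now give $\dim S\le m-j-2$.
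\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We first restate the convergence result of \cite[Theorem~6.3]{ZU} in terms of the order.

\begin{lemma}\label{lem:rate}
Every confined run converges to a stationary point $y_\star$. If $y_\star$ has order $1$, the convergence is linear. If it has order $\ell\in(1,\infty)$, then $d(y_k,y_\star)=O(k^{-1/(\ell-1)})$.
\end{lemma}

\begin{proof}
The inequality $\Phi_k(y_{k+1})\le\Phi_k(y_k)$ and (F1) give $f(y_k)-f(y_{k+1})\ge d_k^2/2$. Hence $d_k\to0$. Since $r_k$ is bounded below, $y_{k+1}$ is eventually interior to its ball, and then $\|\grad\Phi_k(y_{k+1})\|\le d_k/4$ for both methods. The function $\Phi_k-f$ has zero gradient at $y_k$ and a uniformly bounded Hessian. Thus $\|\grad f(y_{k+1})\|\le Cd_k$ for large $k$.

For an analytic objective, these sufficient-decrease and relative-error inequalities imply that a precompact sequence converges to a stationary point. The convergence is linear for KL exponent $1/2$, and the rate is \eqref{eq:klrate} for a larger exponent \cite{AB,FGP}. It remains to substitute $\vartheta=\ell/(\ell+1)$ from Lemma~\ref{lem:order}.
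\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The map $(y,z_1,\dots,z_m)\mapsto\nabla f_{\bar w}(y)$ is a submersion on $U\times B^m$, because $z_1\mapsto\log_yz_1$ is a local diffeomorphism. By parametric transversality, $\bar w\notin S_1$ for almost every choice of responses. Fix responses with this property and that of Lemma~\ref{lem:sample}.

Let $S$ be one of the sets in Proposition~\ref{prop:codim}, and let $\nu$ be the lower bound for its codimension. For each $b\ne0$, the linear map $X\mapsto Xb$ sends $\W_0^q$ onto $\W_0$. Since $\bar w\notin S$, the definable set
\[
\{(X,b)\in\W_0^q\times\R^q:\bar w+Xb\in S\}
\]
has codimension at least $\nu$. Its fiber over $X$ therefore has dimension at most $q-\nu$, except when $X$ lies in a definable set of positive codimension. The centering map $(x_1,\dots,x_m)\mapsto X$ is a linear surjection, and $x\mapsto b$ in \eqref{eq:weights} is an affine bijection. Fubini's theorem now proves part~1.

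In particular, $Q_{q+1}$ is empty, and $Q_q^{\min}$ is empty when $q$ is odd. So every stationary point has order at most $q+1$, and every local minimizer has order at most $q_*+1$. Parts~2 and~3 follow from Lemmas~\ref{lem:order} and~\ref{lem:rate}.
\end{proof}

\begin{remark}
Parts~1 and~2 concern only the objective. The same rates therefore hold for any method with the two inequalities used in Lemma~\ref{lem:rate}, such as Riemannian gradient descent with a small constant step. Part~2 also gives stability in the query. Suppose that $y$ is stationary at $x$, and that a nearby point $y'$ is stationary at $x'$. Then $|\nabla f(y',x)|\le C|x-x'|$, so $d(y,y')\le C|x-x'|^{1/(q+1)}$.
\end{remark}

\section{Verifying the independence condition}\label{sec:geometry}

This section proves Proposition~\ref{prop:geometry}. Fix $y\in U$. The functions $\partial^\alpha\sigma(y,\cdot)$ are analytic on the complement of the cut locus of $y$. This is a connected open set that contains both $B$ and $y$. Consequently, \emph{a linear relation among these functions and the constants holds on $B$ if and only if it holds near $y$}.

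\begin{proof}[Proof of (a)]
Only $j=2$ has to be checked. If $\partial_e^2\sigma(y,\cdot)\in\F_1(y)$, then $\Hess_y\sigma(\cdot,\exp_yv)(e,e)$ is an affine function of $v$. By Hessian comparison, it equals $2\|e\|^2+O(\|v\|^2)$. It is therefore constant, and $e$ is flat.
\end{proof}

\begin{proof}[Proof of (b)]
The question is local near $y$, so we may work in the universal cover $\R^{n_0}\times\Omega_1\times\dots\times\Omega_s$. Here each $\Omega_i$ is a non-flat irreducible symmetric space. Write $T_y\Omega=T_0\oplus\dots\oplus T_s$ accordingly. All vectors in $T_0$ are flat.

Let $\mathcal I$ be the space of finite sums $D=\sum_{|\alpha|\ge1}a_\alpha\partial^\alpha|_y$ such that $D\sigma(\cdot,z)$ is independent of $z$ near $y$. Let $\mathfrak I_j\subset\Sym^jT_y\Omega$ consist of the degree-$j$ symbols of the elements of $\mathcal I$ of order at most $j$. Then
\[
\partial_e^{\,j}\sigma(y,\cdot)\in\F_{j-1}(y)\iff e^j\in\mathfrak I_j .
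\]
For a Killing field $Z$, we have $(Z_y+Z_z)\sigma=0$, where the subscript shows the argument on which $Z$ acts. If $D\in\mathcal I$, then $D(Z_y\sigma)=-Z_z(D\sigma)=0$, so $D\circ Z\in\mathcal I$. Killing fields span $T_y\Omega$. Hence $\mathfrak I\triangleq\bigoplus_j\mathfrak I_j$ is an ideal of the symmetric algebra. By the binomial theorem,
\[
E\triangleq\{e\in T_y\Omega:e^j\in\mathfrak I\text{ for some }j\ge1\}
\]
is a linear subspace. It is invariant under the isometries that fix $y$. It suffices to show that $E\subset T_0$.

Suppose that $e\in E$ has a nonzero component $e_i\in T_i$ with $i\ge1$. Applying the geodesic symmetry of $\Omega_i$ and subtracting gives $e_i\in E$. The isotropy group acts irreducibly on $T_i$, so $T_i\subset E$. Thus there is a $J$ such that $\Sym^jT_i\subset\mathfrak I_j$ for all $j\ge J$.

Let $V$ be the span of the germs at $y$ of $\sigma(\cdot,z)-\sigma(\cdot,y)$, where $z$ is near $y$ in the copy of $\Omega_i$ through $y$. These germs depend only on the $\Omega_i$ variable, and $\mathcal I$ annihilates them. If one of them had a nonzero leading Taylor term of degree $j\ge J$, that term would pair to zero with all of $\Sym^jT_i$, which is impossible. So the elements of $V$ are determined by their $J$-jets, and $\dim V<\infty$.

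By \eqref{eq:s}, $\Omega_i$ contains a totally geodesic surface through $y$ of constant curvature, which we rescale to $\pm1$. Take orthogonal unit-speed geodesics $\gamma_1,\gamma_2$ from $y$ in this surface. The law of cosines gives
\[
\sigma(\gamma_1(s),\gamma_2(t))=\pm A(ab),\qquad (a,b)=(\cos s,\cos t)\ \text{ or }\ (\cosh s,\cosh t).
\]
Here $A=\arccos^2$, continued analytically to $(-1,\infty)$. The functions $a\mapsto A(ab)$ thus lie in a finite-dimensional space. Applying $(b\partial_b)^l$ at $b=1$ shows that this space contains $(a\partial_a)^lA$ for all $l$. Hence $P(a\partial_a)A=0$ for some nonzero polynomial $P$, and this identity extends to $(-1,\infty)$. If $A=\sum_lA_la^l$ near $0$, then $P(l)A_l=0$ for all $l$. So $A$ is a polynomial. This is false, because $A'$ is unbounded near $-1$.
\end{proof}

\begin{proof}[Proof of (c)]
Let $e\ne0$. Choose a fold $v_0$ of $\exp_y$ whose kernel $\R\kappa$ satisfies $\langle e,\kappa\rangle\ne0$. On $TU$, let $\mathcal E(y',v)=(y',\exp_{y'}v)$, and let $\delta$ be the determinant of $(d\exp_{y'})_v$ in parallel orthonormal frames. Extend $e$ as a constant field in the chart. Where $\delta\ne0$, let $Z_e$ be the pullback under $\mathcal E$ of the field $(e,0)$. By Cramer's rule, $Y_e\triangleq\delta Z_e$ is analytic on all of $TU$.

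We compute $Y_e$ at $(y,v_0)$. Along $t\mapsto\exp_y(tv_0)$, let $J_e$ and $J_\kappa$ be the Jacobi fields with initial values and derivatives $(e,0)$ and $(0,\kappa)$. Then $Y_e(y,v_0)$ is vertical and equals $-\operatorname{adj}((d\exp_y)_{v_0})J_e(1)$. We have $J_\kappa(1)=0$, and the Wronskian of two Jacobi fields is constant. It follows that the image of $(d\exp_y)_{v_0}$ is $J_\kappa'(1)^\perp$, and that $\langle J_e(1),J_\kappa'(1)\rangle=\langle e,\kappa\rangle\ne0$. The adjugate has kernel $J_\kappa'(1)^\perp$ and image $\R\kappa$. Thus $Y_e(y,v_0)$ is a nonzero multiple of $\kappa$. In particular,
\begin{equation}\label{eq:fold}
Y_e\langle e,v\rangle\ne0\quad\text{and}\quad Y_e\delta\ne0\qquad\text{at }(y,v_0).
\end{equation}

Near the zero section, $(\partial_e\sigma)\circ\mathcal E=-2\langle e,v\rangle$. Repeated differentiation gives $(\partial_e^{\,j}\sigma)\circ\mathcal E=N_j/\delta^{2j-3}$ for $j\ge2$, where
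\[
N_2=-2Y_e\langle e,v\rangle,\qquad N_{j+1}=\delta\,Y_eN_j-(2j-3)N_j\,Y_e\delta .
\]
Each $N_j$ is analytic on $TU$, and $N_j(y,v_0)\ne0$ by \eqref{eq:fold}. The same calculation writes every mixed derivative of order $i\ge2$ as an analytic function divided by $\delta^{2i-3}$.

Suppose that $\partial_e^{\,j}\sigma(y,\cdot)\in\F_{j-1}(y)$. Multiplying the relation by $\delta^{2j-3}$ gives an analytic identity near $v=0$, and hence on all of $T_y\Omega$. At $v_0$ it reads $N_j(y,v_0)=0$, a contradiction.
\end{proof}

\begin{remark}[Surfaces]
On a surface, the condition in (c) holds at $y$ whenever the distance to the first conjugate point is not constant as a function of the direction. This function is continuous into $(0,\infty]$ and analytic where finite. It therefore has nonzero derivative on some interval of directions. The corresponding conjugate vectors $v$ are folds, and their kernels $v^\perp$ span $T_y\Omega$.

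This applies at every point of the embedded torus off its inner equator. Meridians have no conjugate points, since the rotation field is a nonvanishing normal Jacobi field along them. The geodesic tangent to the parallel through $y$ does have one. Either it is the outer equator, along which the curvature is a positive constant, or it reaches another turning point by Clairaut's relation. In the second case, the normal component of the rotation field vanishes at both turning points.
\end{remark}

\section{Matching Lower Bounds}\label{sec:lower}

Let $F$ be analytic, with a stationary point at the origin of analytic coordinates $(t,v)\in\R\times\R^{n-1}$, and suppose that $\partial_v^2F(0)\succ0$. Near the origin, the equation $\partial_vF=0$ defines a curve $\gamma(t)=(t,v(t))$. We call $F\circ\gamma$ the \emph{reduced function}. The point has \emph{type $j$}, for $j\ge1$, if in some such coordinates
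\[
F(\gamma(t))=F(0)+\beta t^{j+2}+O(t^{j+3}),\qquad\beta>0 .
\]
The kernel of the Hessian is then spanned by $e=\gamma'(0)$. By the splitting lemma \cite{AGV}, there are analytic coordinates in which
\begin{equation}\label{eq:normal}
F=F(0)+\frac{t^{j+2}}{j+2}+\frac{|v|^2}2 .
\end{equation}
Such a point has order $j+1$, and it is a strict local minimizer when $j$ is even. We show that FRIDA is slow at these points and that they persist under perturbation of the data. We then construct them.

\subsection{Slow Runs and Their Persistence}

\begin{lemma}\label{lem:slow}
Suppose that $f(\cdot,x)$ has a point $y_\star\in U$ of type $j$. Every neighborhood of $y_\star$ contains a nonempty open set of initial points from which exact FRIDA is confined and $d(y_k,y_\star)=\Theta(k^{-1/j})$.
\end{lemma}

\begin{proof}
Use the coordinates \eqref{eq:normal}, and write $y_k=(t_k,v_k)$. By (F2), $d_k\le C\|\grad f(y_k)\|$. If $y_k$ is close to $y_\star$, the next iterate is therefore also close and is interior to its ball. So
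\[
0=\nabla\Phi_k(y_{k+1})=\nabla f(y_k)+A_k(y_{k+1}-y_k),
\]
where $A_k$ is the average of $\nabla^2\Phi_k$ over the segment between the two iterates. As $y_k\to y_\star$, this matrix tends to the matrix $A$ of the form $\Hess g+\tau(y_\star)\langle\cdot,\cdot\rangle$ at $y_\star$. By (F1), $A\succ\nabla^2f(y_\star)=\operatorname{diag}(0,I)$. Taking Schur complements gives $0\prec(A^{-1})_{vv}\prec I$.

Hence there are $\eta\in(0,1)$ and $C_0>0$ such that, for $y_k$ near $y_\star$, the operator norms satisfy $|A_k^{-1}|\le C_0$ and $|I-(A_k^{-1})_{vv}|\le1-\eta$. Since $\nabla f=(t^{j+1},v)$,
\[
|v_{k+1}|\le(1-\eta)|v_k|+C_0|t_k|^{j+1},\qquad
|t_{k+1}-t_k|\le C_0\big(|t_k|^{j+1}+|v_k|\big).
\]
Put $D=2C_0/\eta$, and consider the following nonempty open subset of the chart:
\[
\mathcal R_\varepsilon\triangleq\{t>0,\ |v|<Dt^{j+1},\ f<f(y_\star)+\varepsilon\}.
\]
It shrinks to $y_\star$ as $\varepsilon\downarrow0$. If $y_k\in\mathcal R_\varepsilon$, then
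\[
|v_{k+1}|\le(1-\eta/2)Dt_k^{j+1},\qquad t_{k+1}\ge t_k\big(1-C_0(1+D)t_k^{\,j}\big).
\]
Because $f$ decreases, $\mathcal R_\varepsilon$ is invariant for small $\varepsilon$. The second inequality gives $t_{k+1}^{-j}\le t_k^{-j}+C$, so $t_k\ge(t_0^{-j}+Ck)^{-1/j}$. This is the lower bound. The only stationary point in $\overline{\mathcal R_\varepsilon}$ is $y_\star$, and Lemma~\ref{lem:rate} gives the upper bound.
\end{proof}

For a family $(\psi_z)_{z\in\mathcal Z}$ of functions, let $V_s$ denote the set of its finite linear combinations whose coefficients sum to $s$.

\begin{lemma}\label{lem:persist}
Let the $\psi_z$ be analytic on a common neighborhood of $p\in\R^n$, and let $1\le j\le q$. Suppose that
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item some $F\in V_1$ has a point of type $j$ at $p$, with kernel direction $e$;
\item for $1\le i\le j$, some $\phi_i\in V_0$ has vanishing derivatives of orders $1,\dots,i-1$ at $p$, and $\partial_e^{\,i}\phi_i(p)=1$.
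\end{enumerate}
Then, for all large $m$, we can write $F=\sum_{i=1}^m(\bar w+Xb^*)_i\psi_{z_i}$, with $X\in\W_0^q$ of rank $q$, in such a way that the following holds. If $\tilde X$ is close enough to $X$, and the analytic functions $\tilde\psi_i$ are close enough to $\psi_{z_i}$ in $C^{j+3}$, then
\[
\sum_{i=1}^m(\bar w+\tilde Xb)_i\,\tilde\psi_i
\]
has a point of type $j$ for every $b$ in a manifold of dimension $q-j$. These points and parameters can be taken in any prescribed neighborhoods of $p$ and $b^*$.
\end{lemma}

\begin{proof}
Let $z_1,\dots,z_m$ include all the indices used in $F,\phi_1,\dots,\phi_j$. By (ii), some $z$ has $\partial_e\psi_z(p)\ne0$. Fill the remaining places with copies of this $z$. Write $F_w=\sum_iw_i\psi_{z_i}$ and $F=F_{w^*}$, where $w^*\in\W$. With $\gamma$ the curve associated with $F$, define the linear map
\[
\mathcal Lw\triangleq\big(\partial_t^{\,i}F_w(\gamma(t))|_{t=0}\big)_{i=1}^j .
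\]
The images of the coefficient vectors of the $\phi_i$ form a triangular basis of $\R^j$, so $\mathcal L(\W_0)=\R^j$. Also $\mathcal Lw^*=0$. For large $m$, the first entry $m^{-1}\sum_i\partial_e\psi_{z_i}(p)$ of $\mathcal L\bar w$ is nonzero. We can therefore choose independent columns $X_1,\dots,X_q\in\W_0$ such that $X_1=w^*-\bar w$ and $\mathcal LX_1,\dots,\mathcal LX_j$ is a basis of $\R^j$. Put $b^*=(1,0,\dots,0)$.

Let $P(t,b)$ be the reduced function of $F_{\bar w+Xb}$, obtained by eliminating $v$ as above. Since $\partial_vF=0$ on $\gamma$, we have $\partial_{b_l}P(t,b^*)=F_{X_l}(\gamma(t))$. Consider the equations
\begin{equation}\label{eq:system}
\partial_tP=\partial_t^2P=\dots=\partial_t^{\,j+1}P=0 .
\end{equation}
They hold at $(0,b^*)$. In their Jacobian with respect to $(t,b_1,\dots,b_j)$, the $t$-column is $(0,\dots,0,\partial_t^{\,j+2}P)$, and its last entry is positive. The first $j$ entries of the other columns are $\mathcal LX_1,\dots,\mathcal LX_j$. So this Jacobian is invertible.

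The permitted perturbations change $P$ slightly in $C^{j+2}$, and hence change \eqref{eq:system} slightly in $C^1$. By the implicit function theorem, the perturbed system has nearby solutions parametrized by $(b_{j+1},\dots,b_q)$. Positivity of the $v$-Hessian and of $\partial_t^{\,j+2}P$ persists. Thus these solutions are points of type $j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
\emph{Locally symmetric spaces.} Fix $p\in U$, and take $\psi_z=\sigma(\cdot,z)$ for $z\in B$. By the continuation principle of Section~\ref{sec:geometry}, the finite jets at $p$ attained by $V_0$ and $V_1$ do not change if $z$ ranges over a small neighborhood of $p$ instead. Let $\mathcal H$ be the space of Hessians at $p$ of the elements of $V_0$ that are stationary at $p$.

For small $v$, the function
\[
\tfrac12\sigma(\cdot,\exp_pv)+\tfrac12\sigma(\cdot,\exp_p(-v))-\sigma(\cdot,p)
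\]
is stationary at $p$. The Jacobi equation has constant coefficients, so its Hessian is $2(\sqrt{R_v}\cot\sqrt{R_v}-I)$. All Taylor coefficients of $\sqrt s\cot\sqrt s$ are nonzero. Scaling $v$ therefore shows that $R_v^l\in\mathcal H$ for all $v$ and all $l\ge1$. Hence $\mathcal H$ contains the spectral projections of $R_v$ for its nonzero eigenvalues.

Choose $\mathfrak s$ as in \eqref{eq:s}, in a non-flat factor of the universal cover, and let $\Pi$ be the orthogonal projection onto $\mathfrak s$. Since $\alpha$ is a longest root, $\mathfrak p_\alpha$ is the full eigenspace of $R_{H_\alpha}$ for its eigenvalue of largest modulus. Applying rotations of $\mathfrak s$, we get $\Pi-ee^\top\in\mathcal H$ for every unit vector $e\in\mathfrak s$. Summing over an orthonormal basis gives $(\dim\mathfrak s-1)\Pi\in\mathcal H$, and so $ee^\top\in\mathcal H$. As $\sigma(\cdot,p)$ has Hessian $2I$, some $F\in V_1$ is stationary at $p$ with Hessian $2(I-ee^\top)$. In particular, $e$ is not flat.

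The proof of Proposition~\ref{prop:geometry}(b) applies to all orders, so $\partial_e^{\,i}\sigma(p,\cdot)\notin\F_{i-1}(p)$ for every $i\ge1$. By linear algebra, some finitely supported signed measure on $B$ annihilates $\F_{i-1}(p)$ and integrates this function to $1$. This provides $\phi_i$ as in Lemma~\ref{lem:persist}(ii), for every $i$.

Take coordinates with $\partial_t=e$ at $p$. For $i\ge3$, adding $\beta\phi_i$ to $F$ preserves the gradient and Hessian at $p$. The derivative of the reduced function with respect to $\beta$ is $\phi_i$ evaluated along a curve with initial velocity $e$. The reduced function therefore changes by a constant plus $\beta t^i/i!+O(t^{i+1})$. Choosing $\beta$ successively for $i=3,\dots,j+2$ produces a point of type $j$.

Apply Lemma~\ref{lem:persist}, take the rows of $X$ as predictors, and recover the queries from $b$ by \eqref{eq:weights}. All nearby data sets satisfy part~1. Lemma~\ref{lem:slow} gives part~2.

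\medskip\noindent\emph{Nonpositive curvature.} In the simply connected case, we may take $\Lambda_+=0$, and Assumption~\ref{as:radii} allows $\rex$ to be arbitrarily large. The weights just constructed lie in a bounded set, and the points $y_\star$ lie in a compact set. Moreover,
\[
f_w(y)\ge d^2(y,c)-\big(2r\,d(y,c)+r^2\big)\sum_i|w_i| .
\]
So \eqref{eq:init} and \eqref{eq:ellipsoid} hold for large $\rex$ and for $y_0$ near $y_\star$. Apply Lemma~\ref{lem:slow} with this value of $\rex$.

\medskip\noindent\emph{Even-dimensional spheres.} Let $\Omega$ be the unit sphere, let $r$ be small, and set $\rex=\pi-2r$. Write
\[
y=\exp_{-c}(r\xi),\qquad z=-\exp_{-c}(r\zeta).
\]
Then $B$ corresponds to $|\zeta|<1$, and $\partial\Mex$ corresponds to $|\xi|=2$. Since $d(y,z)=\pi-d(y,-z)$,
\begin{equation}\label{eq:limit}
\frac{\sigma(y,z)-\pi^2}{2\pi r}\longrightarrow\psi_\zeta(\xi)\triangleq-|\xi-\zeta|\qquad(r\downarrow0).
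\end{equation}
The convergence holds with all derivatives on $\mathcal A\triangleq\{2\le|\xi|\le4\}$, uniformly for $|\zeta|\le1$.

We claim that, for the limiting family, $V_0$ is dense in $C^N(\mathcal A)$ for every $N$. The argument is the inversion argument of M.~Riesz \cite{Riesz}. The closure of $V_0$ contains the span $\mathcal D$ of all derivatives of $|\xi|$ of positive order. We have $\Delta|\xi|^s=s(s+n-2)|\xi|^{s-2}$, and the coefficient is nonzero when $s$ is odd and $n$ is even. Hence $|\xi|^{-1-2l}\in\mathcal D$ for all $l\ge0$. Differentiation and induction on $|\alpha|$ give $\xi^\alpha|\xi|^{-1-2l}\in\mathcal D$ whenever $l\ge|\alpha|$. Thus $\mathcal D$ contains $|\xi|^{-1}P(\xi/|\xi|^2)$ for every polynomial $P$. These functions are dense by the Weierstrass theorem, which proves the claim.

Fix $p$ with $|p|=3$. By density, $V_0$ attains every finite jet at $p$, so condition (ii) of Lemma~\ref{lem:persist} holds. Choose a smooth function on $\mathcal A$ that equals $t^{j+2}+|v|^2$ in affine coordinates near $p$, and equals $1$ on $|\xi|=2$. Approximate it by an element of $V_1$, and correct the $(j+2)$-jet at $p$ by a small element of $V_0$. The result is an $F\in V_1$ with a point of type $j$ at $p$ and
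\[
F(p)=0<\tfrac12<\min_{|\xi|=2}F .
\]
Apply Lemma~\ref{lem:persist}, taking the left sides of \eqref{eq:limit} as the functions $\tilde\psi_i$. For small $r$, we obtain an open set of data sets on the sphere that satisfy part~1. The displayed gap persists, so \eqref{eq:init} holds for $y_0$ near $y_\star$. The weights stay bounded while $\rex/r\to\infty$, which gives \eqref{eq:ellipsoid}. Lemma~\ref{lem:slow} completes the proof.
\end{proof}

\section{Conclusions}

For typical data on a locally symmetric space, the worst KL exponent of global Fr\'echet regression is controlled by the number of predictors. FRIDA converges at rate $O(k^{-1/q})$ at every query, and linearly outside a set of queries of dimension at most $q-1$. In any non-flat such space, each rate $k^{-1/j}$ with $j\le q$ occurs for an open set of data, on a set of queries of codimension $j$.

Our results concern the global weights \eqref{eq:weights}, and they determine exponents but not constants. We have not shown that the sample size $(n+1)(q+2)$ is minimal. For $q\ge2$, we do not know whether Theorem~\ref{thm:upper} holds on analytic manifolds that fail Assumption~\ref{as:indep}.

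\end{document}
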